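\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}

\begin{document}

\title{The Impact of Rising Vaccine Confidence on Endemic Rebounds: A Sharp Threshold in the SIRS-V$_\kappa$ Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the SIRS-V$_\kappa$ model of Leung, Gibbs, and Par\'e, a perfect and lifelong vaccine is given to susceptible and recovered people until coverage reaches the vaccine confidence $\kappa$. Higher confidence lowers the endemic level of infection. We ask whether a rise in confidence, in a population resting at its endemic equilibrium, can backfire by temporarily pushing infection above the old level. We determine exactly the disease parameters for which some rise, from some initial confidence, backfires. The answer is governed by one constant, approximately $26.2$. If the mean duration of natural immunity is at most this many infectious periods, then no rise backfires, whatever the transmission rate, the size of the rise, or the roll-out schedule. If immunity lasts longer, then some rise backfires exactly when the transmission rate exceeds an explicit bound. We also show that, for every schedule started at an endemic equilibrium, the effective reproduction number stays below $2$, and we bound the height of the rebound. The constants in both bounds are best possible.
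\end{abstract}

\section{Introduction}

Endemic diseases have been modeled as oscillators for about a century. Soper \cite{soper} studied the damped waves produced by the depletion and renewal of susceptibles, and Kermack and McKendrick \cite{km} developed the compartmental theory of endemic states. A vaccination campaign disturbs this oscillator. McLean and Anderson \cite{ma} predicted a period of unusually low incidence after a campaign begins, now called the honeymoon, followed by a resurgence.

The resurgence can be worse than what would have been seen without the campaign. In simulations of dengue models, Pandey and Medlock \cite{pm} found spikes in prevalence above the pre-vaccination level, and warned that these could undermine trust in the vaccine. Amplified peaks have also been observed in SIRS models with temporary campaigns \cite{castioni,brill}, and after the end of non-immunizing controls \cite{hol}. On the analytical side, the honeymoon period is studied in \cite{akm}, and successive SIRS waves are described in the limit of slow waning in \cite{jkps}. Without waning, vaccinating more and earlier is known to reduce the final size \cite{pd}, and the overshoot of a single SIR outbreak has a sharp universal bound \cite{nguyen}.

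Leung, Gibbs, and Par\'e \cite{lgp} introduced the SIRS-V$_\kappa$ model, in which the vaccine confidence $\kappa$ is a carrying capacity for coverage. They found an endemic equilibrium for each $\kappa$ below the herd immunity threshold, with an infection level that decreases in $\kappa$. In their simulations the peak of an outbreak also decreases in $\kappa$. This family of equilibria raises a question. If a population has settled at one of them and then becomes less hesitant, can infection exceed its old level on the way to the new one?

To our knowledge, earlier work gives no exact condition for such a rebound, and no guarantee against it that covers campaigns of every size and timing. Theorem~\ref{thm:main} gives both for this model. Some rise in confidence, from some endemic equilibrium, backfires if and only if some equilibrium in the family has damping ratio below $\zeta_*\approx0.19175$. The constant comes from an elementary linearization. The main work is to show that neither nonlinear effects nor the timing of the roll-out can move it. Theorem~\ref{thm:size} then bounds the size of any rebound.

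\section{SIRS-V$_\kappa$ Model}

Let $S,I,R,V$ be the susceptible, infected, recovered, and vaccinated fractions of the population. We consider
\begin{subequations}\label{eq:model}
\begin{align}
\dot S&=-\beta SI-uS+\omega R,\\
\dot I&=\beta SI-\gamma I,\\
\dot R&=\gamma I-\omega R-uR,\\
\dot V&=u(S+R),
\end{align}
\end{subequations}
where $\beta,\gamma,\omega>0$ are the rates of transmission, recovery, and loss of natural immunity. A \emph{schedule} is a piecewise continuous function $u(t)\ge0$. The SIRS-V$_\kappa$ model of \cite{lgp} is the case
\begin{equation}\label{eq:u}
u=\rho\,(1-V/\kappa),
\end{equation}
with roll-out rate $\rho>0$ and confidence $\kappa>0$. The basic and effective reproduction numbers are $\mathcal R_0=\beta/\gamma$ and $\mathcal R_t=\mathcal R_0S(t)$. We write
\[
\sigma=\frac\gamma\beta,\qquad \kappa_c=1-\sigma,\qquad r=\frac{\omega}{\gamma+\omega},\qquad I_v=r(\kappa_c-v),\qquad p=\beta S-\gamma .
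\]
For $0\le v<\kappa_c$, the endemic equilibrium point (EEP) at confidence $v$ is $(\sigma,I_v,\gamma I_v/\omega,v)$. The value $v=0$ represents an unvaccinated population.

\begin{assumption}[Endemic start]\label{asm}
We have $\beta>\gamma$, and the state at $t=0$ is the EEP at some confidence $\kappa_0\in[0,\kappa_c)$. Its infection level is denoted by $\bar I=I_{\kappa_0}$.
\end{assumption}

Assumption~\ref{asm} is in force throughout. The fractions $S,I,R$ remain positive, and the four fractions sum to one. Under \eqref{eq:u} with $\kappa>\kappa_0$, the gap $\kappa-V$ solves a homogeneous linear equation and remains positive. Thus a rise in confidence from $\kappa_0$ to $\kappa$ generates a schedule.

\begin{definition}[Backfire]
A schedule, or a rise in confidence, backfires if $I(t)>\bar I$ for some $t>0$.
\end{definition}

We compare \eqref{eq:model} with the \emph{frozen system} at coverage $v\in[0,\kappa_c)$,
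\begin{equation}\label{eq:frozen}
\dot I=Ip,\qquad \dot S=F_v(I,S):=\omega(1-v-I)-(\beta I+\omega)S,
\end{equation}
which we consider on the half-plane $I>0$, $S\in\mathbb R$. Solutions of \eqref{eq:model} satisfy $\dot S=F_V(I,S)-uS$. We have
\begin{equation}\label{eq:F}
\beta F_v=-(\beta I+\omega)p-\beta(\gamma+\omega)(I-I_v),
\end{equation}
and $F_v$ vanishes on the curve
\[
S=n_v(I):=\frac{\omega(1-v-I)}{\beta I+\omega}.
\]
We use an energy function of a standard type (compare \cite{oregan}):
\[
E_v=\tfrac12p^2+U_v(I),\qquad U_v(I)=\beta(\gamma+\omega)\Big(I-I_v-I_v\ln\frac I{I_v}\Big).
\]
Along \eqref{eq:frozen} we have $\dot E_v=-(\beta I+\omega)p^2$. By LaSalle's principle, every frozen solution converges to $(I_v,\sigma)$.

The next lemma tracks the susceptible fraction that would remain if coverage were raised to $v$ at once.

\begin{lemma}[Completing a campaign]\label{lem:virtual}
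Fix $v\in[\kappa_0,\kappa_c)$. Along a solution of \eqref{eq:model}, set
\[
W=S+R=1-V-I,\qquad s=S/W,\qquad D=v-V,\qquad \tilde S=s(1-v-I)=S-sD .
\]
Then $\tilde S(0)=n_v(\bar I)$, and
\begin{equation}\label{eq:virtual}
\dot I=I(\beta\tilde S-\gamma)+\beta sDI,\qquad \dot{\tilde S}=F_v(I,\tilde S)-\frac{sDIp}{W}.
\end{equation}
\end{lemma}
\begin{proof}
The initial value follows from $s(0)=\omega/(\beta\bar I+\omega)$, and the first equation from $S=\tilde S+sD$. Since $\dot W=-uW-Ip$, we have $\dot s=\omega-(\beta I+\omega)s+sIp/W$. Multiplying by $1-v-I=W-D$ and subtracting $s\dot I$ gives the second equation.
\end{proof}

\begin{lemma}[Fast roll-outs]\label{lem:fast}
Let $v=\kappa\in(\kappa_0,\kappa_c)$, and let $(I^\circ,S^\circ)$ solve \eqref{eq:frozen} from $(\bar I,n_\kappa(\bar I))$. Suppose that $1-\kappa-I^\circ\ge2c>0$ on $[0,T]$. There is $C=C(\beta,\gamma,\omega,c,T)$ such that the solution of \eqref{eq:model}--\eqref{eq:u} satisfies
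\[
|I-I^\circ|+|\tilde S-S^\circ|\le C(\kappa-\kappa_0)\kappa/\rho,\qquad 0\le S-\tilde S\le e^{-c\rho t/\kappa}
\]
on $[0,T]$, provided that $C(\kappa-\kappa_0)\kappa/\rho<c$.
\end{lemma}
\begin{proof}
As long as $|I-I^\circ|\le c$, we have $W\ge1-\kappa-I\ge c$. Then $\dot D=-\rho DW/\kappa$ gives $D\le(\kappa-\kappa_0)e^{-c\rho t/\kappa}$. Both $(I,\tilde S)$ and $(I^\circ,S^\circ)$ lie in $[0,1]^2$, and \eqref{eq:virtual} differs from \eqref{eq:frozen} by terms of size $O(D)$. Gronwall's inequality gives the first estimate, and the proviso ensures that $|I-I^\circ|$ never reaches $c$. The second estimate follows from $S-\tilde S=sD$.
\end{proof}

\section{Rebound Analysis}

This section first finds rises in confidence that backfire. It then proves the converse, for instantaneous campaigns and afterwards for all schedules.

Put $I=I_ve^x$, and let a prime on $x$ denote differentiation in $\tau=t\sqrt{\beta(\gamma+\omega)I_v}$. By \eqref{eq:F}, the frozen system becomes the Li\'enard equation
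\begin{equation}\label{eq:lienard}
x''+f(x)x'+e^x-1=0,\qquad f(x)=\frac{\beta I_ve^x+\omega}{\sqrt{\beta(\gamma+\omega)I_v}} .
\end{equation}
The initial point $(J,n_v(J))$ corresponds to
\begin{equation}\label{eq:ic}
x(0)=x_0:=\ln(J/I_v),\qquad x'(0)=-\frac{e^{x_0}-1}{f(x_0)} .
\end{equation}

\begin{definition}[Damping ratio and critical damping ratio]
The damping ratio of the EEP at confidence $v$ is
\[
\zeta(v)=\frac{f(0)}2=\frac{\beta I_v+\omega}{2\sqrt{\beta(\gamma+\omega)I_v}} .
\]
The critical damping ratio $\zeta_*=\cos\theta_*$, with $\theta_*\in(0,\pi/2)$, is defined by
\begin{equation}\label{eq:crit}
2\cos\theta_*=e^{-(2\pi-\theta_*)\cot\theta_*}.
\end{equation}
\end{definition}

As $\cos\theta_*$ runs from $0$ to $1$, the right side of \eqref{eq:crit} decreases from $1$ to $0$, so the solution is unique. Evaluating both sides gives $0.1917<\zeta_*<0.1918$.

\begin{proposition}[Sufficient condition for backfire]\label{prop:back}
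If $\zeta(\kappa_0)<\zeta_*$, then the rise from $\kappa_0$ to $\kappa$ backfires whenever $\kappa-\kappa_0>0$ and $\kappa/\rho$ are both sufficiently small.
\end{proposition}
\begin{proof}
Write $\zeta(\kappa_0)=\cos\theta$. Take $v=\kappa$ and $J=\bar I$ in \eqref{eq:lienard}--\eqref{eq:ic}, and let $\kappa\downarrow\kappa_0$. Then $x_0$ is of exact order $\kappa-\kappa_0$. On bounded intervals, $x/x_0$ converges uniformly to the solution of $y''+2y'\cos\theta+y=0$ with $y(0)=1$ and $y'(0)=-1/(2\cos\theta)$, namely
\[
y(\tau)=e^{-\tau\cos\theta}\,\frac{\sin(2\theta+\tau\sin\theta)}{\sin2\theta}.
\]
At $\tau=(2\pi-\theta)/\sin\theta$ this equals $e^{-(2\pi-\theta)\cot\theta}/(2\cos\theta)$, which exceeds $1$ because $\cos\theta<\zeta_*$. Hence, for small $\kappa-\kappa_0$, the function $I^\circ$ exceeds $\bar I$ by a fixed positive multiple of $\kappa-\kappa_0$ within a bounded time. Lemma~\ref{lem:fast}, with $c=(1-\kappa_0-\bar I)/4$, completes the proof.
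\end{proof}

We prove the converse under the condition
\begin{equation}\label{eq:H}
\zeta(v)\ge\zeta_*\qquad\text{for all }v\in[\kappa_0,\kappa_c).
\end{equation}
We use the classical change of variable of Conti and Filippov for Li\'enard equations (see \cite{sc}),
\[
w(x)=\operatorname{sgn}(x)\sqrt{2(e^x-1-x)},\qquad w\,w_x=e^x-1 .
\]

\begin{lemma}[Elementary inequalities]\label{lem:ineq}
\leavevmode
\begin{enumerate}
\item[(a)] For $y>0$,
\[
\frac{w(-y)^2}{y(1-e^{-y})}\le1+\min\Big\{1,\frac{|w(-y)|}{\sqrt{17}}\Big\}.
\]
\item[(b)] For $x>0$, let $b=\sinh(x/2)$, $\mu=2b/w(x)$, and $\nu=(1+\min\{b,1\})^{-1/2}$. Then $1/\sqrt2\le\mu<1$ and $1-\mu>0.64(1-\nu)$. If $b\le1$, then also $1.99\,w(x)e^{\mu-1}<\sqrt{17}\,b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The left side equals $1+\ell(y/2)$, where $\ell(h)=\coth h-1/h$ solves $\ell'=1-\ell^2-2\ell/h$. With $Q=\sqrt{9+h^2}$, the function $\phi=h/Q$ satisfies
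\[
\phi'-(1-\phi^2-2\phi/h)=(2Q-3)(Q-3)/Q^3\ge0 .
\]
Thus $\phi-\ell$ increases wherever it is negative. Since it tends to $0$ as $h\downarrow0$, we get $\ell\le\phi<1$. Next, $e^{-y}\ge(2-y)/(2+y)$ gives $w(-y)^2\ge2y^2/(y+2)$. Since $2y^2-17y+38>0$,
\[
\ell(y/2)^2\le\frac{y^2}{36+y^2}\le\frac{2y^2}{17(y+2)}\le\frac{w(-y)^2}{17}.
\]

(b) We have $\mu^{-2}=1+M$, where
\[
M=\frac{\sinh x-x}{\cosh x-1}=\frac2{b^2}\int_0^b\frac{t^2\,dt}{\sqrt{1+t^2}} .
\]
Hence $0<M\le\min\{1,2b/3\}$, which gives the range of $\mu$. If $b\le1$, then $\mu\ge\sqrt{3/5}$ and so $e^{\mu-1}/\mu<1.031$. The last claim follows because $3.98\cdot1.031<\sqrt{17}$.

Jensen's inequality for the density $3t^2/b^3$ gives $M\ge\frac23b(1+\frac35b^2)^{-1/2}$, and this bound increases with $b$. Let $b_1=\min\{b,1\}$. By convexity, $(1+\frac35b_1^2)^{1/2}\le1+\frac4{15}b_1$. Therefore
\[
\mu^2\le\frac{15+4b_1}{15+14b_1}=1-\frac{10(1-\nu^2)}{\nu^2+14}.
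\]
It suffices to show that the right side is less than $((9+16\nu)/25)^2$. After cancelling $1-\nu$, this reads
\[
16(17+8\nu)(\nu^2+14)<3125(1+\nu).
\]
This holds at $\nu=0.7$ and at $\nu=1$. The left side is convex, so it holds in between.
\end{proof}

\begin{proposition}[Instantaneous campaigns]\label{prop:instant}
Assume \eqref{eq:H}. Let $v\in(\kappa_0,\kappa_c)$ satisfy $\zeta(v)<1$, and let $I_v<J\le\bar I$. Along the frozen solution from $(J,n_v(J))$, the infection level falls to a trough and then rises to a peak. This peak is less than $J$.
\end{proposition}
\begin{proof}
The solution converges to a focus, and $x''=1-e^x$ whenever $x'=0$. So $x$ falls from $x_0$, crosses $0$ with some speed $c_1>0$, reaches a trough, recrosses $0$ with some speed $c_2>0$, and reaches a peak. Let $w_0=w(x_0)$, let $b,\mu,\nu$ be given by Lemma~\ref{lem:ineq}(b) at $x_0$, and put $\delta=1-\mu$. We show that, in logarithmic amplitude, the nonlinearity gains at least $\delta$ at the start and loses less than $\delta$ in the trough.

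\emph{Step 1: bounds on the damping.} The ratio $f(x)/(2e^{x/2})$ is the damping ratio of the EEP whose infection level is $I_ve^x$. So \eqref{eq:H} gives
\begin{equation}\label{eq:f1}
f(x)\ge2\zeta_*e^{x/2}\qquad(x\le x_0).
\end{equation}
As functions of $e^x\in(0,e^{x_0}]$, the left side is affine and the right side is concave. On this interval the left side therefore dominates the tangent to the right side at the point where their difference is smallest. That is, $f(x)\ge\zeta_*(ke^x+1/k)$ for some $k>0$ and all $x\le x_0$. For $\Phi(x)=\int_0^xf$ and $y>0$, we obtain
\[
-\Phi(-y)\ge\zeta_*\big(k(1-e^{-y})+y/k\big)\ge2\zeta_*\sqrt{y(1-e^{-y})} .
\]
By Lemma~\ref{lem:ineq}(a),
\begin{equation}\label{eq:f2}
|\Phi(x)|\ge2\zeta_*|w|\Big(1+\min\big\{1,|w|/\sqrt{17}\big\}\Big)^{-1/2}\qquad(x<0).
\end{equation}

\emph{Step 2: a logarithmic amplitude.} For $z=\cos\theta\in(0,1)$, set
\[
Z=\xi+e^{i\theta}w,\qquad L_z(w,\xi)=\ln|Z|+\cot\theta\,\arg Z .
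\]
We take $\arg Z\in[0,\pi]$ on arcs with $w\ge0$, and $\arg Z\in[\pi,2\pi]$ on arcs with $w\le0$. Differentiation gives
\begin{equation}\label{eq:dL}
|Z|^2\,dL_z=\xi\,d\xi+(w+2z\xi)\,dw,\qquad |Z|^2=w^2+2zw\xi+\xi^2 .
\end{equation}
Along \eqref{eq:lienard}, two choices of $\xi$ yield
\begin{align}
|Z|^2\,\frac{d}{d\tau}L_z(w,x')&=-(f-2zw_x)\,x'^2,\label{eq:L1}\\
|Z|^2\,\frac{d}{d\tau}L_z(w,x'+\Phi-2zw)&=(e^x-1)(2zw-\Phi).\label{eq:L2}
\end{align}
For $x>0$, Lemma~\ref{lem:ineq}(b) gives $w_x=2e^{x/2}\sinh(x/2)/w\le e^{x/2}$. By \eqref{eq:f1} and \eqref{eq:L1}, $L_{\zeta_*}(w,x')$ is nonincreasing while $0\le x\le x_0$.

\emph{Step 3: the first fall.} By \eqref{eq:ic} and \eqref{eq:f1}, $x'(0)=-\alpha w_0/(2\zeta_*)$ with $0<\alpha\le\mu$. Regard $L_{\zeta_*}(w_0,-\alpha w_0/(2\zeta_*))$ as a function of $\alpha\in(0,1]$. At $\alpha=1$ we have $Z=w_0e^{2i\theta_*}/(2\zeta_*)$. By \eqref{eq:dL}, the derivative of this function is $\alpha/(\alpha^2+4\zeta_*^2(1-\alpha))$. It is positive, and it is at least $1$ on $[4\zeta_*^2,1]$, which contains $[\mu,1]$. So the initial value of $L_{\zeta_*}$ is at most $\ln(w_0/(2\zeta_*))+2\theta_*\cot\theta_*-\delta$. At the first crossing $Z=-c_1$. Hence
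\begin{equation}\label{eq:c1}
\ln c_1\le\ln\frac{w_0}{2\zeta_*}-(\pi-2\theta_*)\cot\theta_*-\delta .
\end{equation}

\emph{Step 4: the depth of the trough.} Take $z=\cos\theta=\zeta_*/\sqrt2$. By \eqref{eq:f2}, the right side of \eqref{eq:L2} is nonpositive between the two crossings. With $\psi=\arg Z-\pi\in[0,\pi]$, we get $|Z|\le c_1e^{-\psi\cot\theta}$. Maximizing over $\psi$ gives
\[
|w|=|Z|\,\frac{\sin\psi}{\sin\theta}\le c_1e^{-\theta\cot\theta}.
\]
From $\zeta_*>0.1917$ we have $(\pi-2\theta_*)\cot\theta_*>0.075$ and $\theta\cot\theta>0.196$. Since $e^{-0.271}/0.3834<1.99$, inequality \eqref{eq:c1} gives $|w|\le1.99\,w_0e^{-\delta}$. By Lemma~\ref{lem:ineq}(b), $\min\{1,|w|/\sqrt{17}\}\le\min\{1,b\}$. So \eqref{eq:f2} gives $|\Phi|\ge2\nu\zeta_*|w|$ between the crossings.

\emph{Step 5: the rebound.} We can now apply \eqref{eq:L2} with $z=\nu\zeta_*$. Writing $g(z)=z/\sqrt{1-z^2}$, we obtain $\ln c_2\le\ln c_1-\pi g(\nu\zeta_*)$. Since $\zeta_*<0.1918$,
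\[
\pi\big(g(\zeta_*)-g(\nu\zeta_*)\big)\le\frac{\pi\zeta_*(1-\nu)}{(1-\zeta_*^2)^{3/2}}\le0.64(1-\nu)<\delta .
\]
As $g(\zeta_*)=\cot\theta_*$, combining this with \eqref{eq:c1} and \eqref{eq:crit} gives
\[
\ln c_2<\ln\frac{w_0}{2\zeta_*}-(2\pi-2\theta_*)\cot\theta_*=\ln w_0+\theta_*\cot\theta_*=L_{\zeta_*}(w_0,0).
\]
After the second crossing, $L_{\zeta_*}(w,x')$ starts from $\ln c_2$ and is nonincreasing while $0\le x\le x_0$. By \eqref{eq:dL}, $L_{\zeta_*}(w_0,\xi)\ge L_{\zeta_*}(w_0,0)$ for $\xi\ge0$. Hence $x$ peaks before reaching $x_0$.
\end{proof}

We now pass to arbitrary schedules. An \emph{ascent} is a maximal open time interval on which $S>\sigma$, that is, on which $\dot I>0$. For $0<m<I_v$, let $P_v(m)$ be the supremum of $I$ over the first ascent of the frozen solution from $(m,\sigma)$. That ascent either ends at a point with $p=0$ and $F_v\le0$, or converges to the equilibrium. So $P_v(m)\ge I_v$ by \eqref{eq:F}.

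\begin{lemma}[Comparison on an ascent]\label{lem:ascent}
Let an ascent of \eqref{eq:model} begin at $t_1$, and let $v=V(t_1)$. Then $\kappa_0<v<\kappa_c$ and $I(t_1)<I_v$. On this ascent, $\dot S\le F_v(I,S)$, and $I\le P_v(m)$ for every $m\in(0,I(t_1)]$.
\end{lemma}
\begin{proof}
Since $S(t_1)=\sigma$, we have $v<\kappa_c$. Since $V\ge v$ after $t_1$, we have $\dot S\le F_v$. If $I(t_1)\ge I_v$, then \eqref{eq:F} would give $\dot S<0$ throughout the ascent, which is impossible. If $v=\kappa_0$, then the state would still be the initial EEP, contradicting $I(t_1)<I_v$.

On the ascent, regard $p^2/2$ as a function of $I$. Its derivative is at most $\beta F_v(I,S)/I$, with equality for the frozen solution from $(m,\sigma)$. The frozen value is at least as large at $I(t_1)$, and $F_v$ decreases in $S$. Hence the frozen value remains at least as large. It tends to $0$ as $I\to P_v(m)$, so the ascent cannot pass this level.
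\end{proof}

It remains to limit the depth of the trough that precedes an ascent.

\begin{definition}[Barrier]
A barrier at coverage $v$ is a continuous, convex, strictly decreasing function $\Gamma$ on an interval $[m,J]$, where $0<m<J\le\min\{\bar I,1-v\}$, such that $\Gamma(m)=\sigma$, $\Gamma$ is $C^1$ on $(m,J]$, and
\begin{equation}\label{eq:barrier}
F_v(I,\Gamma(I))\ge\Gamma'(I)\,I\,(\beta\Gamma(I)-\gamma)\qquad(m<I\le J).
\end{equation}
\end{definition}

\begin{lemma}[Depth of a trough]\label{lem:barrier}
Let $u$ be a step function, let $t_1\ge0$ satisfy $v=V(t_1)<\kappa_c$, and let $\Gamma$ be a barrier at coverage $v$. Suppose that either
\begin{enumerate}
\item[(a)] $\Gamma(J)<0$, or
\item[(b)] $J=\bar I$, $\Gamma(J)<n_v(J)$, and $I\le\bar I$ on $[0,t_1]$.
\end{enumerate}
Then $I>m$ on $[0,t_1]$.
\end{lemma}
\begin{proof}
Suppose that $I$ first reaches $m$ at $t_2\le t_1$. In case (a), let $t_0$ be the last time before $t_2$ at which $I=J$. In case (b), let $t_0=0$. We use the notation of Lemma~\ref{lem:virtual}. On $[t_0,t_2]$ we have $m\le I\le J$, $D\ge0$, and $0\le\tilde S\le S$. Moreover $S(t_0)\le\sigma$, and the gap $B=\tilde S-\Gamma(I)$ is positive at $t_0$.

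The solution is piecewise analytic. So $[t_0,t_2]$ splits into finitely many intervals, on each of which either $S\le\sigma$, or $S\ge\sigma$ with equality at the left endpoint. We show that $B$ remains positive across each.

First let $S\le\sigma$. While $B>0$ we have $\Gamma(I)<\sigma$, and hence $I>m$. With $q=-\Gamma'(I)\ge0$, equations \eqref{eq:virtual} and \eqref{eq:barrier} give
\[
\dot B\ge(\beta qI-\beta I-\omega)B+sDI\Big(\beta q-\frac pW\Big)\ge-(\beta+\omega)B .
\]
So $B$ cannot reach zero.

Next let $S\ge\sigma$, starting from a time $t_a$ with $S(t_a)=\sigma$. Put $V_a=V(t_a)$. On this interval,
\[
\tilde S=S\,\frac{1-v-I}{1-V-I}\ge\Lambda(I):=\sigma\,\frac{1-v-I}{1-V_a-I},
\]
with equality at $t_a$. Here $\Lambda\equiv\sigma$ if $V_a=v$. Since $V_a\le v$, the function $\Lambda$ is concave on $[m,J]$. In case (a), $\Lambda(J)\ge0>\Gamma(J)$. In case (b),
\[
\Lambda(J)\ge\sigma\,\frac{1-v-\bar I}{1-\kappa_0-\bar I}=n_v(J)>\Gamma(J).
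\]
The concave function $\Lambda-\Gamma$ is thus positive at $I(t_a)$ and at $J$. Since $I$ stays between these values, $B$ remains positive.

At $t_2$ we conclude that $S\ge\tilde S>\Gamma(m)=\sigma$. Then $\dot I(t_2)>0$, which contradicts the choice of $t_2$.
\end{proof}

\begin{proposition}[Sufficient condition for no backfire]\label{prop:safe}
If \eqref{eq:H} holds, then no schedule backfires.
\end{proposition}
\begin{proof}
Suppose that $I(T)>\bar I$. This persists under small $L^1$ perturbations of $u$ on $[0,T]$, so we may assume that $u$ is a step function. Then only finitely many ascents meet $[0,T]$. Take the first one on which $I$ exceeds $\bar I$. Let it begin at $t_1$, so that $I\le\bar I$ on $[0,t_1]$. Put $v=V(t_1)$ and $J=\min\{\bar I,1-v\}$. By Lemma~\ref{lem:ascent}, $I(t_1)<I_v<J$. Since $n_v(1-v)=0$, Lemma~\ref{lem:barrier} applies to every barrier with right endpoint $J$ and $\Gamma(J)<n_v(J)$.

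\emph{Case 1: $\zeta(v)\ge1$.} The equation $\beta I_vq^2-(\beta I_v+\omega)q+\gamma+\omega=0$ has a root $q>0$. Let $\Gamma(I)=\sigma-q(I-I_v)$. Along frozen solutions, $B=S-\Gamma(I)$ satisfies
\[
\dot B=(\beta qI-\beta I-\omega)B+\beta q(1-q)(I-I_v)^2 .
\]
If $q>1$, then $B$ remains negative along the frozen solution from $(I(t_1),\sigma)$. So $P_v(I(t_1))\le I_v<\bar I$, contradicting Lemma~\ref{lem:ascent}. If $q\le1$, then setting $B=0$ shows that $\Gamma$ is a barrier on $[I_v,J]$. Since $q(\beta I_v+\omega)>\gamma+\omega$,
\[
\sigma-n_v(J)=\frac{(\gamma+\omega)(J-I_v)}{\beta J+\omega}<q(J-I_v)=\sigma-\Gamma(J).
\]
Lemma~\ref{lem:barrier} gives $I(t_1)>I_v$, again a contradiction.

\emph{Case 2: $\zeta(v)<1$.} For small $\varepsilon\ge0$, follow the frozen solution from $(J,n_v(J)-\varepsilon)$ to its first trough $(m_\varepsilon,\sigma)$. Before the trough $\dot I<0$, and at the trough $\dot S>0$. We claim that for small $\varepsilon>0$ this arc is the graph of a barrier. It satisfies \eqref{eq:barrier} with equality, so it suffices to show that $q=-\dot S/\dot I$ is positive and increasing in time.

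Differentiating \eqref{eq:frozen} gives
\[
\dot q=\gamma+(q-1)(\beta qI-p-\omega),
\]
and $\ddot q=2\beta q(q-1)\dot I$ wherever $\dot q=0$. For $\varepsilon=0$, initially $q=0$ and $\dot q=\beta n_v(J)+\omega>0$. So for small $\varepsilon>0$, both $q$ and $\dot q$ start positive. At a first zero of $\dot q$ we would have $\ddot q\le0$, and hence $q\ge1$. Since $\dot q=\gamma$ when $q=1$, we would have $q>1$ from then on. Every zero of $\dot q$ would then have $\ddot q<0$, so $q$ would decrease for the rest of the arc. But $q\to\infty$ at the trough. This proves the claim.

Lemma~\ref{lem:barrier} gives $I(t_1)>m_\varepsilon$. The arc meets $S=\sigma$ transversally, so $m_\varepsilon\to m_0$ and $I(t_1)\ge m_0$. By Lemma~\ref{lem:ascent} and Proposition~\ref{prop:instant}, $I\le P_v(m_0)<J\le\bar I$ on the chosen ascent. This is a contradiction.
\end{proof}

\begin{theorem}[Necessary and sufficient condition for backfire]\label{thm:main}
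Let $\beta>\gamma$. For solutions started at the EEP at confidence $\kappa_0$, the following are equivalent:
\begin{enumerate}
\item[(i)] the SIRS-V$_\kappa$ solution backfires for some $\kappa_0\in[0,\kappa_c)$, $\kappa>\kappa_0$, and $\rho>0$;
\item[(ii)] some schedule backfires for some $\kappa_0\in[0,\kappa_c)$;
\item[(iii)] $\zeta(v)<\zeta_*$ for some $v\in[0,\kappa_c)$;
\item[(iv)] the parameters satisfy
\begin{equation}\label{eq:main}
\frac\gamma\omega>\frac1{\zeta_*^2}-1\approx26.2\qquad\text{and}\qquad
\mathcal R_0>1+\frac{\omega/\gamma}{\big(\zeta_*+\sqrt{\zeta_*^2-r}\,\big)^2}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (i) is a special case of (ii). Proposition~\ref{prop:safe} shows that (ii) implies (iii), and Proposition~\ref{prop:back} shows that (iii) implies (i).

As $v$ ranges over $[0,\kappa_c)$, the quantity $\chi=\beta I_v/\omega$ ranges over $(0,(\beta-\gamma)/(\gamma+\omega)]$, and
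\begin{equation}\label{eq:chi}
\zeta(v)=\frac{\sqrt r}2\big(\chi^{1/2}+\chi^{-1/2}\big).
\end{equation}
This is less than $\zeta_*$ exactly when $r<\zeta_*^2$ and $\chi_-<\chi<1/\chi_-$, where $\chi_-=r/(\zeta_*+\sqrt{\zeta_*^2-r})^2$. So (iii) holds exactly when $r<\zeta_*^2$ and $(\beta-\gamma)/(\gamma+\omega)>\chi_-$, which is \eqref{eq:main}.
\end{proof}

\begin{remark}
If $\mathcal R_0\le2+\omega/\gamma$, then $\chi\le1$ and $\zeta(v)$ increases with $v$. In this range the criterion is exact for each fixed $\kappa_0$: backfire is possible if and only if $\zeta(\kappa_0)<\zeta_*$. At $\mathcal R_0=2+\omega/\gamma$ we have $\zeta(0)=\sqrt r$. So the threshold on $\gamma/\omega$ is also sharp for a first campaign, $\kappa_0=0$. Above the threshold, at this $\mathcal R_0$ and any fixed $\rho$, every sufficiently small $\kappa>0$ backfires.
\end{remark}

The same lemmas limit the size of a rebound, with no condition on the damping.

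\begin{theorem}[Size of a rebound]\label{thm:size}
Under Assumption~\ref{asm}, every schedule gives $\mathcal R_t<2$ for all $t\ge0$. Moreover, whenever $I(t)>\bar I$,
\begin{equation}\label{eq:size}
I(t)-\bar I-\bar I\ln\frac{I(t)}{\bar I}\le\frac{1-\ln2}{\mathcal R_0}.
\end{equation}
\end{theorem}
\begin{proof}
We first show that $U_v(I(t_1))\le\gamma^2/2$ at any time $t_1$ with $v=V(t_1)<\kappa_c$ and $I(t_1)<I_v$. By approximation, we may assume for this step that $u$ is a step function. For $\gamma_1>\gamma$, define $m<I_v$ by $U_v(m)=\gamma_1^2/2$, and let
\[
\Gamma(I)=\sigma-\beta^{-1}\sqrt{\gamma_1^2-2U_v(I)},\qquad m\le I\le I_v .
\]
Since $U_v$ is convex and decreasing on this interval, so is $\Gamma$. By \eqref{eq:F}, the left side of \eqref{eq:barrier} exceeds the right side by $(\beta I+\omega)(\sigma-\Gamma)\ge0$. Also $\Gamma(I_v)<0$. Lemma~\ref{lem:barrier}(a) gives $I(t_1)>m$, and we let $\gamma_1\downarrow\gamma$.

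Now let an ascent begin at $t_1$, and let $v=V(t_1)$. By Lemma~\ref{lem:ascent} and the previous step, $E_v(t_1)\le\gamma^2/2$, and $\dot E_v\le-(\beta I+\omega)p^2<0$ on the ascent. Hence $p<\gamma$, which means $\mathcal R_t<2$. Outside ascents $\mathcal R_t\le1$.

On the part of the ascent where $I\ge I_v$, equation \eqref{eq:F} gives $\dot p\le-\beta(I-I_v)(p+\gamma)$. Therefore
\[
p-\gamma\ln\Big(1+\frac p\gamma\Big)+\beta\Big(I-I_v-I_v\ln\frac I{I_v}\Big)
\]
is nonincreasing there. When $I=I_v$ it is less than $\gamma(1-\ln2)$, because $0<p<\gamma$. The first two terms have a nonnegative sum, so \eqref{eq:size} holds with $I_v$ in place of $\bar I$. If $I>\bar I$, then replacing $I_v$ by the larger number $\bar I$ decreases the left side. Finally, $I$ increases only on ascents, so the bound extends to all times with $I>\bar I$.
\end{proof}

\section{Examples}

The simulations in \cite{lgp} use $\gamma/\omega\le4$. By Theorem~\ref{thm:main}, with these rates no schedule backfires from an EEP, whatever the value of $\beta$. For an infection that lasts five days on average, the threshold corresponds to about $131$ days of natural immunity. Beyond the threshold, the value of $\mathcal R_0$ required by \eqref{eq:main} falls quickly:
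\[
\begin{array}{c|cccc}
\gamma/\omega&30&50&73&100\\\hline
\text{lower limit for }\mathcal R_0\text{ (rounded)}&1.50&1.19&1.12&1.08
\end{array}
\]

The following family shows how large a rebound can be.

\begin{proposition}[Extremal rebounds]\label{prop:sharp}
Fix $a>0$. For small $N>0$, let $\gamma=1$, $\beta=N^{-2}$, $\omega=aN^2$, $\kappa_0=0$, and $\kappa=1-N$. If $\rho=\rho(N)$ is large enough, then the SIRS-V$_\kappa$ solution satisfies, as $N\to0$,
\[
\mathcal R_0\bar I\to a,\qquad \zeta(0)\to\frac{\sqrt a}2,\qquad \sup_t\mathcal R_t\to2,\qquad \liminf_{N\to0}\,\sup_t\mathcal R_0I(t)\ge1-\ln2 .
\]
\end{proposition}
\begin{proof}
The first two limits follow from the definitions. For the frozen solution in Lemma~\ref{lem:fast}, put $X=\beta I^\circ$ and $Y=\beta S^\circ$. Then
\[
\dot X=X(Y-1),\qquad \dot Y=aN-\omega(X+Y)-XY,
\]
with $X(0)\le a$ and $Y(0)=(N-\bar I)/(1-\bar I)\in[0,N]$. Since $E_\kappa$ is nonincreasing, $X$ and $Y$ are bounded uniformly in $t$ and $N$. So for small $N$ we have $aN>\omega(X+Y)$, $Y\ge0$, and $1-\kappa-I^\circ\ge N/2$.

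Fix $\eta\in(0,1)$, and let $t_\eta=(2-\eta)/(aN)$. From $Y\le N+aNt$ we get $X\le ae^{-\eta t/4}$ on $[0,t_\eta]$ once $N\le\eta/4$. The integrals of $XY$ and $\omega(X+Y)$ over this interval are then $O(N)$. Hence $Y(t_\eta)\to2-\eta$. While $Y\ge1$,
\[
\frac d{dt}(X+Y-\ln Y)=\Big(1-\frac1Y\Big)\big(aN-\omega(X+Y)\big)\ge0 .
\]
After $t_\eta$, the variable $Y$ reaches or tends to $1$. Therefore $\liminf_{N\to0}\sup_tX\ge1-\eta-\ln(2-\eta)$. We let $\eta\to0$ and apply Lemma~\ref{lem:fast} for each $N$. Theorem~\ref{thm:size} supplies the upper bound on $\mathcal R_t$.
\end{proof}

Letting $a\to0$ shows that neither $2$ nor $1-\ln2$ can be lowered in Theorem~\ref{thm:size}. It also shows that the ratio $\sup_tI(t)/\bar I$ can be arbitrarily large.

Taking instead $a=1/4<1-\ln2$ gives a rise in confidence that backfires although $\zeta(\kappa_0)$ is close to $1/4>\zeta_*$. Thus linearizing at the initial EEP is not enough to rule out backfire: condition \eqref{eq:H} cannot be weakened to $\zeta(\kappa_0)\ge\zeta_*$.

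\section{Conclusion and Future Work}

We have determined the parameters of the SIRS-V$_\kappa$ model for which some rise in confidence, from some endemic equilibrium, pushes infection above its previous level. When $\gamma/\omega\le\zeta_*^{-2}-1\approx26.2$, this never happens, for any transmission rate or roll-out schedule. For longer immunity, \eqref{eq:main} gives the exact condition. After an endemic start, the effective reproduction number always stays below $2$.

Two questions remain open. For a prescribed $\kappa_0$ with $\zeta(\kappa_0)\ge\zeta_*$ at which \eqref{eq:H} fails, Proposition~\ref{prop:sharp} shows that backfire can occur, but we have no exact criterion. Also, our proofs use a perfect, lifelong vaccine given at equal rates to susceptible and recovered people. It would be useful to know how the threshold changes when the vaccine wanes, when it is targeted at susceptibles, or when confidence varies across a network.

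\end{document}
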